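# What the Group Lasso Estimates When It Cannot Estimate the Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A group Lasso solution may contain far more variables than there are observations. We ask what it estimates when the true model does too. For a correlated Gaussian design with $p$ groups of size $d$, of which $s$ are relevant, we answer this throughout the range $s\sqrt{d\log p}\ll n\ll sd$, where no estimator of the coefficients is consistent. The main theorem shows that the group norms of the solution follow a piecewise linear path, determined by a quadratic program in the squared correlations. For typical coefficients and an explicit penalty level, they are proportional to the *squares* of the true group norms. As a first application we obtain a new irrepresentable condition, which is incomparable with the classical one. As a second, we show that for uncorrelated designs the group Lasso selects exactly the relevant groups from order $s\sqrt{d\log p}$ observations, with a leading constant that no method can improve.

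## 1 Introduction

The group Lasso (Yuan and Lin, 2006) is the standard method for selecting groups of variables in high-dimensional regression. Liu and Zhang (2009) studied its estimation consistency when both the number of groups and their size grow, motivated by evidence that estimation is an easier goal than selection. They also pointed out a difference from the Lasso: the sample size $n$ limits the number of groups needed in a solution, but not the number of variables. The estimator is thus able to return a correct model with many more than $n$ variables, although it cannot estimate that model.

In this paper we ask whether it actually does so, and what its coefficients then mean. With $s$ relevant groups of size $d$ among $p$, the regime of interest is $n\ll sd$. It arises, for example, when the groups are long genomic regions with many small effects.

Our main contribution is Theorem 1. For $s\sqrt{d\log p}\ll n\ll sd$, the solution is asymptotically the vector of marginal statistics $X_j^TY/d$, rescaled group by group with weights that solve an explicit quadratic program. Corollary 1 deduces a square law: at a suitable penalty level, $2\sqrt d\,\|\widehat\beta_j\|/\|Y\|$ estimates the share of variance $\|\beta_j\|^2/\mathrm{Var}(Y_1)$. Corollary 2 gives the corresponding irrepresentable condition. Theorems 2 and 3 show that, for uncorrelated designs, the group Lasso attains the information-theoretic threshold for exact selection. In this regime, therefore, selection is possible and estimation is not.

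Earlier work on the group Lasso includes the estimation rate $s(d+\log p)/n$ (Huang and Zhang, 2010; Lounici et al., 2011) and a first-order expansion valid when this rate vanishes (Bellec and Kuchibhotla, 2019). The selection results we know of (Bach, 2008; Wei and Huang, 2010; Bunea et al., 2014) rest on eigenvalue or smoothness conditions that make the relevant coefficients estimable. The analysis of group thresholding by Bajwa and Mixon (2012) also needs $n\ge 2sd$. State evolution (Donoho et al., 2013) treats $n$ proportional to the number of variables. A formal expansion of it would suggest our square law for uncorrelated designs.

Selection thresholds of order $\sqrt{d\log p}$ are known in Gaussian sequence models (Butucea and Stepanova, 2017; Butucea et al., 2023). The closest regression result is that of Ramesh et al. (2021), who obtain the analogous order, without constants, for a marginal estimator in a multi-sample model. Explained variance is known to be estimable from fewer observations than variables (Kong and Valiant, 2018). Finally, the moment equations behind our quadratic program are those of Haseman–Elston and LD score regression (Bulik-Sullivan et al., 2015; Zhou, 2017), and a similar program defines kernel alignment (Cortes et al., 2012). What is new here is that the unmodified group Lasso solves such a program.

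## 2 The Group Lasso

We observe
$$Y=\sum_{j=1}^pX_j\beta_j+\epsilon,$$
where each $X_j$ is $n\times d$ and $p\ge2$. The rows of $X=(X_1,\dots,X_p)$ are i.i.d. $\mathcal N(0,\Sigma)$, the matrix $\Sigma$ has unit diagonal, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. We allow $\sigma=0$. All parameters may depend on $n$.

Subscripts refer to groups, and $\|\cdot\|$ is the Euclidean or operator norm. For $a\in\mathbf R^p$, the diagonal matrix $D_a$ multiplies group $j$ by $a_j$. The estimator is
$$\widehat\beta^\lambda\in\arg\min_\beta\ \tfrac12\|Y-X\beta\|^2+\lambda\sqrt d\sum_j\|\beta_j\|. \tag{1}$$
We write $S$ and $\widehat S$ for the sets of nonzero groups of $\beta$ and $\widehat\beta^\lambda$.

Put $u=Y/\|Y\|$, $A=X/\sqrt d$, $t=\lambda/\|Y\|$ and $\widehat x=\sqrt d\,\widehat\beta^\lambda/\|Y\|$. Then $\widehat x$ minimizes the first of the two functions
$$F(x)=\tfrac12\|u-Ax\|^2+t\sum_j\|x_j\|,\qquad F^*(\theta)=\tfrac12-\tfrac12\|u-t\theta\|^2 .$$
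The second is the dual objective on $\mathcal C=\{\theta:\max_j\|A_j^T\theta\|\le1\}$. Expanding the squares gives
$$F(x)-F^*(\theta)=\tfrac12\|u-Ax-t\theta\|^2+t\sum_j\big(\|x_j\|-x_j^TA_j^T\theta\big), \tag{2}$$
and every term on the right is nonnegative for $\theta\in\mathcal C$. The KKT conditions (Yuan and Lin, 2006) take the following form.

**Proposition 1** *Let $\widehat\theta=\widehat\theta(t)$ be the projection of $u/t$ onto $\mathcal C$. Then $\widehat x$ minimizes $F$ if and only if $u-A\widehat x=t\widehat\theta$ and $\widehat x_j=\|\widehat x_j\|A_j^T\widehat\theta$ for all $j$. In that case $F(\widehat x)=F^*(\widehat\theta)$.*

Throughout we use
$$\gamma=\frac nd,\qquad \delta=\frac n{sd},\qquad \ell=\sqrt{\frac{\log p}d}.$$
Our assumptions will imply $\log p=o(\min(n,d))$. In proofs, $O(\cdot)$ and $o(\cdot)$ applied to random quantities are meant in probability, uniformly over group indices. We collect the standard Gaussian facts that we need.

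**Lemma 1**

*(a) Let $\xi\sim\mathcal N(0,V/d)$ with $\|V\|=O(1)$. For a vector $y$ and a matrix $M$ of rank at most $2d$,*
$$y^T\xi=O(\ell\|y\|),\qquad \xi^TM\xi=\mathrm{tr}(MV)/d+O(\ell\|M\|).$$
*This is uniform over $O(p^2)$ such quantities, and may be applied conditionally.*

*(b) If $B$ has $n$ i.i.d. rows $\mathcal N(0,V/m)$, where $\|V\|=O(1)$ and $\mathrm{tr}\,V=m\ge n$, then $\|BB^T-I\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}$.*

*(c) If $B$ has $m$ i.i.d. rows distributed as $\xi\sim\mathcal N(0,V)$, then for every bounded set $\mathcal K$,*
$$\mathbf E\sup_{x\in\mathcal K}\big|\|Bx\|-\sqrt{m\,x^TVx}\big|\le C\,\mathbf E\sup_{x\in\mathcal K}|\xi^Tx|.$$

*(d) Both $\mathbf P(\chi^2_d\ge d+2\sqrt{dy}+2y)$ and $\mathbf P(\chi_d^2\le d-2\sqrt{dy})$ are at most $e^{-y}$. If $1\ll y\ll d$, both equal $e^{-y(1+o(1))}$.*

Part (a) follows from the Gaussian tail bound and the Hanson–Wright inequality, and (b) from the latter applied on a net of the sphere. Part (c) is Theorem 1.1 of Liaw et al. (2017). Part (d) combines Laurent and Massart (2000) with Cramér's moderate deviation theorem.

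**Remark 1** *Estimation is impossible when $\delta\to0$. Let the $sd$ relevant coefficients be i.i.d. centered Gaussian. Given $X$ and $S$, their projection on the null space of $X_S$ is independent of $Y$. Hence every estimator has $\mathbf E\|\widetilde\beta-\beta\|^2\ge(1-\delta)\,\mathbf E\|\beta\|^2$.*

## 3 The Limit of the Group Lasso

In this section we identify the solution of (1) when $\delta\to0$. The main result is Theorem 1, and the square law is Corollary 1. We begin with the population quantities that govern the limit.

**Definition 1** *Let $\tau^2=\beta^T\Sigma\beta+\sigma^2>0$, and let $c=\Sigma\beta/\tau$ be the vector of correlations between the variables and the response. Define*
$$r_j=\|c_j\|^2,\qquad G_{jk}=\|\Sigma_{jk}\|_F^2/d .$$

**Definition 2 (Limit path)** *For $0<t<1$, let*
$$a(t)=\arg\min\Big\{a^TGa-r^Ta:\ a\ge0,\ \sum_ja_j=1-t\Big\}.$$
*Its multiplier $\mu$ and slack vector $\pi$ are given by*
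$$r-2Ga=\mu\mathbf 1-\pi,\qquad \pi\ge0,\qquad a^T\pi=0. \tag{3}$$

Under the next assumption $G$ is positive definite, as shown in Lemma 2. On a fixed support, (3) and the mass constraint form a linear system, so $a(t)$ is piecewise linear in $t$.

**Assumption 1** *For a constant $\kappa\ge1$ and an integer $s\le p$, we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\max_jr_j\le\kappa/s$. Moreover, $\ell=O(\delta)$ and $\delta\to0$.*

Here $s$ only measures how widely the signal is spread. Theorem 1 does not require exact sparsity.

**Theorem 1 (Limit of the solution)** *Let Assumption 1 hold, and suppose that*
$$e_n=\frac{s\sqrt{d\log p}}n+\frac n{sd}\to0 .$$
*Fix $t_0>0$. Let $\lambda=t\|Y\|$, where $t\in[t_0,1-t_0]$ may depend on $Y$, and let $a=a(t)$. Then, uniformly over the solutions of (1),*
$$\sum_j\Big\|\widehat\beta_j-a_j\frac{X_j^TY}d\Big\|^2=O_P(e_n)\,\frac{\|Y\|^2}{sd}. \tag{4}$$
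*The rescaled norms $v_j=\sqrt d\,\|\widehat\beta_j\|/\|Y\|$ satisfy*
$$\|v-a\|^2=O_P(e_n/s),\qquad \sum_jv_j=1-t+o_P(1). \tag{5}$$
*If also $n\le d$, then $\max_{j\in\widehat S}\pi_j=O_P(\sqrt{e_n/s})$.*

**Proof:** We construct a primal–dual pair with a small gap (2), and then show that the small gap determines the solution. The construction uses two steps of Gaussian conditioning, a device from Bolthausen (2014) and Bayati and Montanari (2011).

First condition on $Y$. Put $\Gamma=\Sigma-cc^T\succeq0$. Regressing each row of $X$ on its response gives
$$z:=A^Tu=\nu c+g,\qquad \nu=\frac{\|Y\|}{\tau\sqrt d},\qquad g\sim\mathcal N(0,\Gamma/d).$$
In an orthonormal basis of $u^\perp$, the remaining part of $A$ is a matrix $W$ with $n-1$ i.i.d. rows $\mathcal N(0,\Gamma/d)$. The objects $Y$, $g$ and $W$ are independent.

We have $\nu^2=\gamma(1+O(n^{-1/2}))$ and $\delta n^{-1/2}=\sqrt{\delta/(sd)}=O(\ell\sqrt\delta)$. So Lemma 1(a) gives
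$$\|g_j\|^2=1+O(\ell),\qquad c_j^Tg_j=O(\ell/\sqrt s),\qquad \|z_j\|^2=1+\gamma r_j+O(\ell). \tag{6}$$

For later use we isolate the properties of $a$ that matter. Let $\eta$ be deterministic with $\ell\sqrt\delta+\delta^2\le\eta=o(\delta)$. Consider a triple $(a,\mu,\pi)$ that is a function of $(Y,g)$, with $a,\pi\ge0$, $a^T\pi=0$ and $\sum_ja_j=1-t$. Put $x^0=D_ag$ and $q=\Gamma x^0$. We call the triple *$\eta$-admissible* if
$$a_j+\pi_j+|\mu|+\|q_j\|=O(1/s),\qquad \|z_j\|^2-2\gamma z_j^Tq_j=1+\gamma(\mu-\pi_j)+O(\eta). \tag{7}$$
In particular, $\|a\|^2=O(1/s)$.

**Lemma 2** *We have $\kappa^{-1}I\preceq G\preceq\kappa I$, and the triple of Definition 2 is $\eta$-admissible with $\eta=\ell+\delta^2=\delta e_n$.*

**Proof:** For every $y$, we have $y^TGy=\mathrm{tr}(D_y\Sigma D_y\Sigma)/d\ge\|y\|^2/\kappa$. The entries of $G$ are nonnegative and $G_{jj}\ge1$. Its row sums are $\mathrm{tr}((\Sigma^2)_{jj})/d\le\kappa$, which gives the upper bound.

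Averaging (3) over $j$ gives $\mu\ge-2\kappa/p$. If $a_j>0$, then $2a_j\le2(Ga)_j=r_j-\mu$. Hence $\mu\le\kappa/s$ and $a_j\le3\kappa/(2s)$, and then $\pi_j=O(1/s)$ by (3).

Both $\|q_j\|^2$ and $g_j^Tq_j$ are quadratic forms in $g$ with matrices of rank at most $d$. Their norms are $O(s^{-2})$ and $O(s^{-1})$, respectively. Thus $\|q_j\|=O(1/s)$ and
$$g_j^Tq_j=\mathrm{tr}\big((\Gamma D_a\Gamma)_{jj}\big)/d+O(\ell/s)=(Ga)_j+O(\ell/s).$$
The last step holds because $\Gamma D_a\Gamma-\Sigma D_a\Sigma$ has rank at most two and norm $O(1/s)$. Also $\nu c_j^Tq_j$ is linear in $g$ and is $O(\ell\sqrt\delta/s)$. Combining these estimates with (3) and (6) proves (7). Q.E.D.

The next two lemmas need only Assumption 1, $t\in[t_0,1-t_0]$ and an admissible triple. They use $p$ only as an upper bound on the number of groups.

**Lemma 3** *Given an $\eta$-admissible triple, there is $\theta^0\in\mathcal C$ such that*
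$$F(\widehat x)-F^*(\theta^0)=O(\eta),\qquad \|\theta^0\|^2=1-\gamma\mu+O(\eta),\qquad \|A_j^T\theta^0\|^2=1-\gamma\pi_j+O(\eta).$$

**Proof:** Let $\psi^2=(x^0)^T\Gamma x^0=O(1/s)$. Almost surely $\psi>0$, since $\ker\Gamma$ is contained in a fixed line and no $g_j$ lies on a given line. Write $(I-uu^T)Ax^0=\phi u'$, where $u'$ is a unit vector and $\phi>0$. Then
$$\gamma':=\phi^2/\psi^2\sim\chi^2_{n-1}/d,\qquad \phi^2=O(\delta),\qquad (\gamma'-\gamma)/s=O(\ell\sqrt\delta).$$

Now regress each row of $W$ on its inner product with $x^0$. With $\Gamma'=\Gamma-qq^T/\psi^2\succeq0$, this gives
$$f:=A^Tu'=\phi q/\psi^2+g',\qquad g'\sim\mathcal N(0,\Gamma'/d).$$
The part of $A$ orthogonal to $u$ and $u'$ is a matrix $W'$ with $n-2$ i.i.d. rows $\mathcal N(0,\Gamma'/d)$. Given $(Y,g)$, the objects $\phi u'$, $g'$ and $W'$ are independent. Note that $\Gamma'x^0=0$ and $\|g_j'\|^2=1+O(\ell)$.

Put $\zeta=A^T(u-\phi u')=z-\gamma'q-\phi g'$. By Lemma 1(a) and (7),
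$$\begin{aligned}\|\zeta_j\|^2&=\|z_j\|^2-2\gamma'z_j^Tq_j+\gamma'^2\|q_j\|^2-2\phi\,g_j'^T(z_j-\gamma'q_j)+\phi^2\|g'_j\|^2\\&=1+\gamma(\mu-\pi_j)+\phi^2+O(\eta).\end{aligned} \tag{8}$$
In the same way,
$$z_j^T\zeta_j=1+O(\delta),\qquad g_j'^T\zeta_j=-\phi+O(\ell),\qquad \|\zeta_j-g_j\|=O(\sqrt\delta). \tag{9}$$

Let $N=\max_j\|\zeta_j\|$ and $\theta^0=(u-\phi u')/N$, so that $\theta^0\in\mathcal C$. Some $\pi_j$ vanishes, so $N^2=1+\gamma\mu+\phi^2+O(\eta)$. The last two claims of the lemma follow.

For the first claim, we evaluate (2) at $\theta^0$ and $x^1=D_a\zeta$. Since $\pi_j=0$ whenever $a_j>0$, (8) shows that the sum in (2) is $O(\eta)$. By (9), $\|x^1-x^0\|^2=O(\delta/s)$. The vector $u-Ax^1-t\theta^0$ has three orthogonal components.

- Along $u$, it equals $1-z^Tx^1-t/N=O(\delta)$.
- Along $u'$, it equals $t\phi/N-f^Tx^1$. By Cauchy–Schwarz, $|q^T(x^1-x^0)|\le\psi\sqrt\kappa\,\|x^1-x^0\|$. Since $q^Tx^0=\psi^2$, this gives $\phi q^Tx^1/\psi^2=\phi+O(\delta)$. Also $g'^Tx^1=-\phi(1-t)+O(\ell)$. So this component is $O(\delta)$.
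- The remaining component has squared norm $\|W'x^1\|^2$. Its conditional mean is at most $\gamma\kappa\|x^1-x^0\|^2=O(\delta^2)$.

Therefore $F(\widehat x)-F^*(\theta^0)\le F(x^1)-F^*(\theta^0)=O(\eta)$. Q.E.D.

Since $F$ is not strongly convex, a further argument is needed to locate its minimizers.

**Lemma 4** *In the setting of Lemma 3, $\|\widehat\theta-\theta^0\|=O(\sqrt\eta)$ and*
$$\|\widehat x-D_az\|^2=O\Big(\frac{\eta}{s\delta}\Big),\qquad \sum_j\|\widehat x_j\|=1-t+O(\sqrt\eta),\qquad \|\widehat\theta\|^2=1-\gamma\mu+O(\sqrt{\delta\eta}).$$

**Proof:** Let $v_j=\|\widehat x_j\|$ and $m=\sum_jv_j\le F(0)/t=O(1)$. By (2) and Lemma 3,
$$t\|\widehat\theta-\theta^0\|=\|u-A\widehat x-t\theta^0\|=O(\sqrt\eta),\qquad \sum_j(v_j-\widehat x_j^T\zeta_j/N)=O(\eta). \tag{10}$$
Write $\widehat x_j=v_j\zeta_j/N+y_j$. Then $\|y_j\|^2\le2v_j(v_j-\widehat x_j^T\zeta_j/N)$, so Cauchy–Schwarz gives $\sum_j\|y_j\|=O(\sqrt\eta)$. As $\ell$ and $\delta$ are $O(\sqrt\eta)$, it follows from (9) that
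$$z^T\widehat x=m+O(\sqrt\eta),\qquad g'^T\widehat x=-\phi m+O(\sqrt\eta).$$

We now read off the three components of the residual in (10). Put $\Delta=\widehat x-x^0$. The component along $u$ gives $m=1-t+O(\sqrt\eta)$. The component along $u'$ gives $f^T\widehat x=t\phi+O(\sqrt\eta)$. Therefore
$$\phi q^T\widehat x/\psi^2=\phi(t+m)+O(\sqrt\eta)=\phi+O(\sqrt\eta),$$
which means that
$$\gamma'(q^T\Delta)^2/\psi^2=O(\eta). \tag{11}$$

The third component gives $\|W'\widehat x\|=O(\sqrt\eta)$. The vector $\widehat x$ lies in an $O(1)$ multiple of
$$\mathcal K=\Big\{D_w\zeta/N+y:\ \|w\|_1\le1,\ \sum_j\|y_j\|\le\sqrt\eta\Big\}.$$
This set is fixed once we condition on $(Y,g,\phi u',g')$. For $\xi\sim\mathcal N(0,\Gamma'/d)$,
$$\mathbf E\sup_{x\in\mathcal K}|\xi^Tx|\le\mathbf E\max_j|\xi_j^T\zeta_j|/N+\sqrt\eta\;\mathbf E\max_j\|\xi_j\|=O(\ell+\sqrt\eta).$$
Lemma 1(c) now yields
$$\gamma\,\Delta^T\Gamma'\Delta=\gamma\,\widehat x^T\Gamma'\widehat x=O(\eta). \tag{12}$$

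Next, (6) and (9) give $c_j^T\zeta_j=O(\sqrt{\delta/s})$ and $c^Tx^0=O(\ell/\sqrt s)$. Together with the bound on $\sum_j\|y_j\|$, this shows that $\gamma(c^T\Delta)^2=O(\delta^2)$. Since
$$\Sigma=\Gamma'+qq^T/\psi^2+cc^T,$$
adding (11) and (12) gives $\gamma\|\Delta\|^2=O(\eta)$. As $\|D_az-x^0\|^2=O(\delta/s)$, the bound on $\widehat x-D_az$ follows.

Finally, $0\le F^*(\widehat\theta)-F^*(\theta^0)=O(\eta)$, and
$$1-2F^*(\theta)=(1-tu^T\theta)^2+t^2\|(I-uu^T)\theta\|^2 .$$
Between $\theta^0$ and $\widehat\theta$ the last term changes by $O(\sqrt{\delta\eta})$, because $\phi=O(\sqrt\delta)$. At both points $1-tu^T\theta\ge t_0-o(1)$. So $u^T\theta$, and hence $\|\theta\|^2$, also changes by $O(\sqrt{\delta\eta})$. Q.E.D.

Lemmas 2 and 4 give (4). They also give (5), since $\|z_j\|=1+O(\delta)$.

If $n\le d$, Lemma 1(b) gives $\|A_jA_j^T-I\|=O(\sqrt\gamma)$. By Lemmas 3 and 4,
$$\|A_j^T\widehat\theta\|^2-\|A_j^T\theta^0\|^2=\|\widehat\theta\|^2-\|\theta^0\|^2+(\widehat\theta-\theta^0)^T(A_jA_j^T-I)(\widehat\theta+\theta^0)=O(\sqrt{\gamma\eta}).$$
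For $j\in\widehat S$ the left side is $\gamma\pi_j+O(\eta)$. Thus $\pi_j=O(\sqrt{\eta/\gamma})=O(\sqrt{e_n/s})$, which completes the proof of Theorem 1. Q.E.D.

To interpret the limit, define the variance shares
$$h_j=\|\beta_j\|^2/\tau^2,\qquad H=\sum_jh_j .$$

**Assumption 2** *We have $|S|=s$ and $1/(\kappa s)\le h_j\le\kappa/s$ for $j\in S$. Moreover, $H\le1+o(1)$ and $s\|r-Gh\|^2\to0$.*

The last condition says that the directions of the $\beta_j$ are not specially aligned with $\Sigma$. We have exactly $r=Gh$ and $H=1-\sigma^2/\tau^2$ in two cases: when $\Sigma=I$, and when $\Sigma=\Omega\otimes I_d$ and the $\beta_j$ are mutually orthogonal. For general $\Sigma$, the condition holds for typical directions.

**Lemma 5** *Let $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\ell\to0$. For $j\in S$, draw $\beta_j\sim\mathcal N(0,b_jI/d)$ independently, where $b_j\asymp1/s$ uniformly and $\sum_{j\in S}b_j+\sigma^2=1$. After enlarging $\kappa$, Assumption 2 and the bound $\max_jr_j\le\kappa/s$ hold with probability tending to one. Also $H=1-\sigma^2/\tau^2+o_P(1)$.*

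**Proof:** Put $b_j=0$ outside $S$. The variable $\tau^2$ has mean $1$ and variance $2b^TGb/d\to0$.

We have $(\Sigma\beta)_j\sim\mathcal N(0,B_j/d)$, where $B_j=(\Sigma D_b\Sigma)_{jj}$ has norm $O(1/s)$ and trace $d(Gb)_j$. So $\tau^2r_j$ has mean $(Gb)_j$ and variance $O((Gb)_j/(sd))$. Summing over $j$ gives $\mathbf E\|\tau^2r-Gb\|^2=O(1/(sd))$.

By Lemma 1(a), $\tau^2r_j=(Gb)_j+O(\ell/s)$ and $\|\beta_j\|^2=b_j(1+O(\ell))$. All the claims follow. Q.E.D.

**Corollary 1 (Square law)** *Let Assumptions 1 and 2 hold with $e_n\to0$. Let $\lambda=t\|Y\|$, where $t=1-H/2+o_P(1)$ is a function of $Y$. Then*
$$\sum_{j=1}^p\left|\frac{2\sqrt d\,\|\widehat\beta_j\|}{\|Y\|}-\frac{\|\beta_j\|^2}{\tau^2}\right|\to0\quad\text{in probability}. \tag{13}$$

**Proof:** Up to a constant, the objective of Definition 2 equals
$$(a-h/2)^TG(a-h/2)-(r-Gh)^T(a-h/2).$$
At the feasible point $(1-t)h/H$ this is $o(1/s)$. Since $G\succeq I/\kappa$, the minimizer satisfies $s\|a-h/2\|^2\to0$. By (5) and Cauchy–Schwarz, $\sum_{j\in S}|2v_j-h_j|\to0$. As $\sum_j2v_j=H+o(1)$, the mass outside $S$ also tends to zero. Q.E.D.

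**Remark 2** *In the three cases above one may take $\lambda=(\|Y\|^2+n\sigma^2)/(2\|Y\|)$. Without noise this is $\|Y\|/2$. No irrepresentable condition is needed for (13). At this penalty level the approximation (4) has relative error $O_P(\sqrt{e_n})$, while $\|\widehat\beta\|/\|\beta\|=O_P(\sqrt\delta)\to0$. The range of Theorem 1 includes groups much smaller than the sample, for example $d=s$, $n\asymp s^{7/4}$ and $p=s^{10}$.*

## 4 Applications of the Main Results

### 4.1 An Irrepresentable Condition for Large Groups

For bounded $s$, Theorem 1 determines the selected set. The relevant condition has the form of that of Zhao and Yu (2006), but with $G$ in place of the covariance matrix. For $p>s$ define
$$\iota=\max_{k\notin S}\ G_{kS}G_{SS}^{-1}\mathbf 1 .$$

**Corollary 2** *Let Assumptions 1 and 2 hold with $e_n\to0$ and $s$ bounded. Take $t=1-H/2+\alpha$, where $\alpha>0$ is a constant such that $t$ stays bounded away from $1$.*

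*(a) If $\limsup\iota<1$, then $\mathbf P(\widehat S=S)\to1$ for all sufficiently small $\alpha$.*

*(b) If $\liminf\iota>1$, then $\mathbf P(\widehat S=S)\to0$ for every such $\alpha$.*

**Proof:** Here $n=o(d)$, so all conclusions of Theorem 1 apply. Solve the equation in (3) and the mass constraint with $a_{S^c}=0$ and $\pi_S=0$. This gives $\mu=2\alpha/(\mathbf 1^TG_{SS}^{-1}\mathbf 1)+o(1)$ and
$$a_S=\tfrac12(h_S-\mu G_{SS}^{-1}\mathbf 1)+o(1),\qquad \pi_k=\mu(1-G_{kS}G_{SS}^{-1}\mathbf 1)+o(1)\quad(k\notin S). \tag{14}$$
In case (a), for small $\alpha$, all these entries are positive and bounded away from zero. So they give the solution of (3), and Theorem 1 implies $\widehat S=S$ with probability tending to one.

In case (b), suppose that $\mathbf P(\widehat S=S)$ stays bounded away from zero along a subsequence. By Theorem 1, the deterministic solution of (3) then has $\|a_{S^c}\|\to0$ and $\pi_S\to0$. Thus (14) still holds. The inequality $\sum_{j\in S}a_j\le H/2-\alpha$ keeps $\mu$ positive and bounded away from zero. Then some $\pi_k$ is negative, a contradiction. Q.E.D.

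### 4.2 The Sharp Threshold for Group Selection

We now take $\Sigma=I$ and allow $s$ to grow. The tuning rule below requires no knowledge of $s$, $\sigma$ or $\beta$. It is the stationarity condition of the group square-root Lasso (Bunea et al., 2014), with a sharp constant.

**Definition 3 (Stopping rule)** *Let $L=\log p+\sqrt{\log p}$ and $T=1+2\sqrt{L/d}+2L/d$. Define*
$$\widehat\lambda=\sup\{\lambda>0:\ \lambda^2\le T\,\|Y-X\widehat\beta^\lambda\|^2\}.$$

With $h_{\min}=\min_{j\in S}h_j$, the threshold is
$$n^*=\frac{2\sqrt d\,\big(\sqrt{\log p}+\sqrt{\log s}\big)}{h_{\min}}. \tag{15}$$

**Theorem 2 (Selection without estimation)** *Let $\Sigma=I$ and $p\to\infty$, and let Assumption 2 hold. Suppose that $(1+\alpha)n^*\le n=o(sd)$ for a constant $\alpha>0$. Then, with probability tending to one, every solution of (1) at $\widehat\lambda$ has $\widehat S=S$.*

**Proof:** Since $h_{\min}\le1/s$, we have $\delta\ge2\ell$, and Assumption 1 holds. Let $\theta^S(t)$ be the dual solution when only the groups in $S$ are used, and put $R=T^{-1/2}$.

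*Step 1: $\|\theta^S(1/4)\|>R$.* For $j\in S$, put $\widehat r_j=(\|z_j\|^2-1)/\gamma$, which is $O(1/s)$ by (6). Define
$$a_j=(\widehat r_j-\mu)_+/2,\qquad \pi_j=(\mu-\widehat r_j)_+,$$
with $\mu$ chosen so that $\sum_{j\in S}a_j=3/4$. Then $\min_j\widehat r_j-3/(2s)\le\mu\le\max_j\widehat r_j$, so $a_j$, $\pi_j$ and $\mu$ are $O(1/s)$.

By (6), $q_j=a_jg_j-c_j\,c^TD_ag$ is within $O(\ell/s)$ of $a_jg_j$. Hence $z_j^Tq_j=a_j+O(\ell/s)$. The triple is therefore admissible for the problem on $S$, with $t=1/4$ and $\eta=\ell\sqrt\delta+\delta^2$.

From $z_j=\nu c_j+g_j$ we get $\mathbf E\big|\|z_j\|^2-1-\gamma h_j\big|=O(d^{-1/2})$. Thus $\sum_{j\in S}|\widehat r_j-h_j|=O(1/(\delta\sqrt d))=o(1)$, and
$$\tfrac32=\sum_{j\in S}(\widehat r_j-\mu)_+\le1+o(1)+s(-\mu)_+ .$$
So $\mu\le-1/(3s)$ with probability tending to one. Lemma 4 gives $\|\theta^S(1/4)\|^2\ge1+\delta/3-o(\delta)>R^2$.

*Step 2: no irrelevant group is selected.* The map $\theta^S(t)$ is continuous and has norm at most $1/t$. So there is a largest $\widehat t$ with $\|\theta^S(\widehat t)\|\ge R$. We have $\widehat t\ge1/4$, and $\theta^*=\theta^S(\widehat t)$ has norm $R$.

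The vector $\theta^*$ is independent of $A_k$ for $k\notin S$. By Lemma 1(d), outside an event of probability at most $pe^{-L}\to0$, all these groups satisfy $\|A_k^T\theta^*\|<1$. Then $\widehat\theta(\widehat t)=\theta^*$, and every solution at $\widehat t$ is supported in $S$.

It remains to identify $\widehat t$. The vector $\widehat\theta(t)$ is the unique maximizer of $u^T\theta-t\|\theta\|^2/2$ on $\mathcal C$. Adding the optimality inequalities at $\widehat t$ and at $t>\widehat t$ shows that either $\|\widehat\theta(t)\|<R$ or $\widehat\theta(t)=\theta^*$. In the second case the constraints outside $S$ are slack, so $\theta^S(t)=\theta^*$, contrary to the choice of $\widehat t$. Hence $\widehat\lambda=\widehat t\,\|Y\|$.

*Step 3: no relevant group is missed.* Suppose that a solution has $\widehat x_j=0$ for some $j\in S$. Then
$$u=\widehat t\,\theta^*+\sum_{k\in S\setminus j}A_k\widehat x_k,\qquad \sum_k\|\widehat x_k\|\le F(0)/\widehat t\le2 .$$
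Taking the inner product with $\theta^*-\theta$ and using Proposition 1, we find that every $\theta$ with $\|\theta\|\le R$ satisfies
$$\tfrac18\|\theta-\theta^*\|^2\le u^T(\theta^*-\theta)+2\max_{k\in S\setminus j}(\|A_k^T\theta\|-1)_+ . \tag{16}$$

For each $j\in S$, let $\theta^{(j)}$ be the minimum-norm solution of
$$\max\{u^T\theta:\ \|\theta\|\le R,\ \ \|A_k^T\theta\|\le1\ \text{for}\ k\in S\setminus j\}. \tag{17}$$
For the missed group, (16) shows that $\theta^{(j)}=\theta^*$. By (6), a multiple $(1-O(\delta))u$ is feasible in (17). Hence $u^T\theta^*=1-O(\delta)$ and $\|\theta^*-u\|^2=O(\delta)$.

Rotate each relevant group so that $\beta_k$ points along its first coordinate, and write $A_k=(\xi_k,V_k)$. The $d-1$ columns of $V_j$ are independent of $\theta^{(j)}$. Lemma 1(d), with $y=\log s+\sqrt{\log p}$, gives simultaneously for all $j\in S$
$$\|V_j^T\theta^{(j)}\|^2\ge\|\theta^{(j)}\|^2\big(1-2\sqrt{(\log s)/d}-o(\ell)\big). \tag{18}$$

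We turn to the signal column. We have $\xi_j^Tu=\sqrt{\gamma h_j}+O(\ell)$. Let $w_k=(I-uu^T)\xi_k$. Given $Y$, these vectors are centered Gaussian with
$$\mathrm{Cov}(w_k,w_l)=\big(\mathbf 1\{k=l\}-\sqrt{h_kh_l}\big)(I-uu^T)/d,$$
and $\|w_j\|^2=O(\gamma)$. We claim that $\omega:=|w_j^T\theta^*|=O(\delta)$. If $s<2\kappa$, this follows from $\omega\le\|w_j\|\,\|\theta^*-u\|$.

If $s\ge2\kappa$, then $h_j\le1/2$. For $k\in S\setminus j$ put
$$\widetilde w_k=w_k+\frac{\sqrt{h_jh_k}}{1-h_j}\,w_j .$$
Given $Y$, these vectors are independent of $w_j$. Let $\widetilde\theta$ be the minimum-norm solution of (17) after each $w_k$ is replaced by $\widetilde w_k$. It too is conditionally independent of $w_j$, so $\widetilde\omega:=|w_j^T\widetilde\theta|=O(\ell)$.

The replacement changes each $\|A_k^T\theta\|$ by at most $2\kappa|w_j^T\theta|/s$. Hence $\theta^*/(1+2\kappa\omega/s)$ is feasible in the modified problem, and $u^T(\theta^*-\widetilde\theta)\le2\kappa\omega/s$. Now (16) gives $\|\widetilde\theta-\theta^*\|^2\le32\kappa(\omega+\widetilde\omega)/s$. Consequently
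$$(\omega-\widetilde\omega)^2\le\|w_j\|^2\|\widetilde\theta-\theta^*\|^2=O(\delta)(\omega+\widetilde\omega),$$
which proves the claim.

It follows that $(\xi_j^T\theta^*)^2=\gamma h_j+o(\delta)$. Combining this with (18) and $R^2=1-2\ell+o(\ell)$, we obtain
$$\|A_j^T\theta^*\|^2\ge1+\gamma h_{\min}-\frac{2(\sqrt{\log p}+\sqrt{\log s})}{\sqrt d}-o(\delta)\ge1+\frac{\alpha\delta}{(1+\alpha)\kappa}-o(\delta).$$
With probability tending to one the right side exceeds $1$, which contradicts $\theta^*\in\mathcal C$. Q.E.D.

The next theorem shows that the constant in (15) is optimal among all methods, even without noise. In its model $h_j=b(1+o_P(1))$ uniformly over $S$, so the two thresholds agree.

**Theorem 3 (Lower bound)** *Let $\Sigma=I$, $p\to\infty$, $\log p=o(d)$ and $2\le s\le p/2$. Draw $S$ uniformly among sets of size $s$, and draw $\beta_j\sim\mathcal N(0,bI/d)$ independently for $j\in S$. Suppose that $1/\kappa\le sb\le1$ and $\sigma^2=1-sb$. Define $n^*$ by (15) with $h_{\min}=b$. If $n\le(1-\alpha)n^*$ for a constant $\alpha\in(0,1)$, then every estimator $\widetilde S$ has $\mathbf P(\widetilde S=S)\to0$.*

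**Proof:** Observations can be discarded, so we may take $n=\lfloor(1-\alpha)n^*\rfloor$. Then $\delta\asymp\ell\to0$. Maximum likelihood has the largest probability of success. It therefore suffices to find, with probability tending to one, a set whose likelihood exceeds that of $S$.

Put $E_k=A_kA_k^T-I$ and $C_J=I+b\sum_{k\in J}E_k$. For $|J|=s$, the law of $Y$ given $X$ and $S=J$ is $\mathcal N(0,C_J)$. Up to a constant, minus twice the log-likelihood is
$$\frac{\|Y\|^2}{\Psi(J)}+\log\det C_J,\qquad \Psi(J)=\min_{u^T\theta=1}\theta^TC_J\theta. \tag{19}$$
We consider the sets $S\setminus j$ and $J_{jk}=(S\setminus j)\cup\{k\}$, where $j\in S$ and $k\in S^c\cup\{j\}$. By Lemma 1(b), all of them satisfy $\|C_J-I\|=O(\sqrt\delta)$.

Let $\theta_j$ attain $\Psi(S\setminus j)$. Then $C_{S\setminus j}\theta_j$ is parallel to $u$, and $\|\theta_j-u\|=O(\sqrt\delta)$. Substituting $\theta=\theta_j+y$ and minimizing over $y\perp u$ gives
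$$\Psi(J_{jk})=\Psi(S\setminus j)+b\,\theta_j^TE_k\theta_j-(1+o(1))\,b^2\|(I-uu^T)E_k\theta_j\|^2. \tag{20}$$

Write $A_j=(\xi_j,V_j)$ as in the previous proof. Let $V=A_k$ if $k\notin S$, and $V=V_j$ if $k=j$. In both cases $V$ is independent of $u$ and of $\bar\theta=\theta_j/\|\theta_j\|$. Lemma 1(a), applied with the traceless matrix $(\bar\theta\bar\theta^T-uu^T)\otimes I$, gives $\|V^T\bar\theta\|^2=\|V^Tu\|^2+o(\ell)$. Furthermore,
$$VV^T\bar\theta=\|V^T\bar\theta\|^2\,\bar\theta+\|V^T\bar\theta\|\,\xi,\qquad \xi\sim\mathcal N\big(0,(I-\bar\theta\bar\theta^T)/d\big).$$
Since $\|V^T\bar\theta\|^2=1+O(\ell)$ and $\ell^2=o(\gamma)$, we obtain
$$\theta_j^T(VV^T-I)\theta_j=\|V^Tu\|^2-1+o(\ell),\qquad \|(I-uu^T)(VV^T-I)\theta_j\|^2=\gamma(1+o(1)). \tag{21}$$

When $k=j$, the matrix $E_j$ also contains $\xi_j\xi_j^T$. Condition on $S$, $\beta_j$ and $A_{S\setminus j}$, and integrate out the other coefficients. Then $(\xi_j,Y)$ is jointly Gaussian. Given $Y$, the covariance of $\xi_j$ is at most $I/d$, and its mean is
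$$\frac{\|\beta_j\|}{\sqrt d}\big(C_{S\setminus j}+(\|\beta_j\|^2-b)I\big)^{-1}Y .$$
Hence $(\xi_j^T\theta_j)^2=\gamma b+o(\ell)$ and $\|\xi_j\xi_j^T\theta_j\|=o(\sqrt\gamma)$. Inserting this and (21) in (20), we find for $k\notin S$
$$\Psi(J_{jk})-\Psi(S)=b\big(\|A_k^Tu\|^2-\|V_j^Tu\|^2-\gamma b+o(\ell)\big). \tag{22}$$

The variables $d\|A_k^Tu\|^2$ are i.i.d. $\chi^2_d$, and the variables $d\|V_j^Tu\|^2$ are i.i.d. $\chi^2_{d-1}$. By Lemma 1(d), some pair $(j,k)$ has
$$\|A_k^Tu\|^2-\|V_j^Tu\|^2\ge\frac{2(\sqrt{\log p}+\sqrt{\log s})}{\sqrt d}-o(\ell).$$
For this pair, (22) is at least $\alpha b\ell$ with probability tending to one. Since $\|Y\|^2=n(1+o(1))$, replacing $j$ by $k$ lowers the first term of (19) by at least a constant multiple of $nb\ell\asymp\log p$.

It remains to bound the change in the determinant. As $b\le1/2$, we have $M_j:=C_{S\setminus j}-bI\succeq I/3$ for all $j$, with probability tending to one. The function $B\mapsto\log\det(M_j+bBB^T)$ is then $6b\sqrt{2n}$-Lipschitz on the ball $\|B\|_F^2\le2n$. Extend it to all matrices by composing with the projection onto this ball, which contains every $A_k$ with probability tending to one.

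Given $S$ and $A_{S\setminus j}$, the matrices $A_j$ and $A_k$ have i.i.d. $\mathcal N(0,1/d)$ entries. Gaussian concentration and a union bound give
$$\log\det C_{J_{jk}}-\log\det C_S=O\big(b\sqrt{\gamma\log p}\big)=o(\log p).$$
So $J_{jk}$ has a larger likelihood than $S$. Q.E.D.

**Remark 3** *For single variables the Lasso needs about $2s\log(p-s)$ observations for exact selection (Wainwright, 2009), whereas exhaustive search needs only $s+1$ in the absence of noise. Theorems 2 and 3 show that for $d\gg\log p$ there is no such gap, even in the leading constant.*

## 5 Examples

In this section we evaluate the limit in two small models. The values are calculations from the formulas above, not simulations. In both models $S=\{1,2\}$, $\sigma=0$, $\|\beta_1\|=2\|\beta_2\|$ and $\sqrt{d\log p}\ll n\ll d$.

**Example 1 (The limit path)** Let $\Sigma=I$. Then $h=(0.8,0.2,0,\dots,0)$ and $a_j=(h_j-\mu)_+/2$. The second group enters the limit path at $\lambda=0.7\|Y\|$, and the irrelevant groups enter at $\lambda=0.5\|Y\|$. At the latter point $\|\widehat\beta_1\|/\|\widehat\beta_2\|\to4$, although the true ratio is $2$.

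**Example 2 (The two irrepresentable conditions)** Let $p=3$ and $\Sigma=\Omega\otimes I_d$, with $\Omega_{12}=\rho$ and $\Omega_{13}=\Omega_{23}=\rho'$. Let $\beta_1\perp\beta_2$. Our index is $\iota=2\rho'^2/(1+\rho^2)$. For fixed $d$ and $n\to\infty$, the condition of Bach (2008) instead compares
$$\iota_0=\big\|\Sigma_{3S}\Sigma_{SS}^{-1}(\beta_j/\|\beta_j\|)_{j\in S}\big\|^2=\frac{2\rho'^2}{(1+\rho)^2}$$
with $1$.

*Table 1: (Example 2) The classical index and the index for large groups.*

| $(\rho,\rho')$ | $\iota_0$ | $\iota$ | $r$ |
|---|---|---|---|
| $(0,\ 0.6)$ | 0.720 | 0.720 | $(0.80,\ 0.20,\ 0.36)$ |
| $(-0.5,\ 0.4)$ | 1.280 | 0.256 | $(0.85,\ 0.40,\ 0.16)$ |
| $(0.5,\ 0.8)$ | 0.569 | 1.024 | $(0.85,\ 0.40,\ 0.64)$ |

In the first row, the marginal correlations rank the irrelevant group above group 2, yet the group Lasso selects correctly by Corollary 2. In the second row, it selects correctly from $o(d)$ observations although the classical condition fails. In the third row, the classical condition holds and ours fails. Neither condition implies the other.
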